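\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{mathtools, amssymb}
    \DeclareMathOperator{\Prob}{Prob}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
\usepackage{tikz}
\usepackage[colorlinks, allcolors=blue!60!black]{hyperref}

\begin{document}

\title{Sampling Versus List Decoding: \\ A Proof by Dropping Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
    The successive cancellation sampling (SCS) decoder of polar codes
    lets $a$ independent agents draw messages from the exact posterior.
    Wang and Guruswami showed that it misses the sent message with
    probability at most $\Delta$ above that of any decoder with list
    size $\ell$, for an explicit $\Delta < \ell/(ae)$.  Their proof
    maximizes a polynomial in one parameter regime and applies Jensen's
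    inequality to a piecewise concave majorant in the other.  We obtain
    the same $\Delta$ in both regimes from one computation, with no
    derivatives and no convexity.  It consists of using
    $(1 + cx)(1 - x) \leqslant 1 + (c - 1)x$, valid for
    $c \geqslant 0$, once per agent.
\end{abstract}

\section{Introduction}

    Ar{\i}kan's \emph{successive cancellation} (SC) decoder \cite{Ari09}
    recovers a polar-coded message one bit at a time and ends with a
    single guess.  The list decoder of Tal and Vardy \cite{TaV15} ends
    with several, but its candidates compete for memory, which makes
    them hard to study.  Wang and Guruswami \cite{WaG24} removed the
    competition.  Their \emph{SC sampling} (SCS) decoder employs $a$
    agents, each of whom draws a message from the posterior
    independently.  Decoding by sampling has also been used for one-shot
    achievability bounds \cite{YAG13}, and the error exponents of its
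    list version are studied in \cite{MiY26}.

    The main theorem of \cite{WaG24} limits how far SCS can fall behind
    any list decoder.  It rests on estimating sums of terms
    $p(1 - p)^a$, which statisticians know as the \emph{expected missing
    mass}.  Berend and Kontorovich \cite[Theorems 1 and 5]{BeK12} treat
    such sums, for distributions on $\ell$ points, with calculus and
    Lagrange multipliers.\footnote{They also report a bound
    $\ell(1 - 1/\ell)^\ell/a$ due to Boppana \cite[Remark~2]{BeK12}.}
    The proof in \cite[Section III-A]{WaG24} is lighter, and it is the
    simplest earlier proof of the theorem that we know.  When
    $\ell \leqslant a + 1$, it maximizes $p(1 - p)^a$.  When
    $a + 1 \leqslant \ell$, it glues a constant to this polynomial at
    the peak, uses that the result is a monotone concave majorant, and
    invokes Jensen's inequality.

    Here we replace both arguments by a single linear bound on
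    $p(1 - p)^a$, proved by multiplying out one factor at a time and
    dropping a square.  The two ingredients are old.  Summing a linear
    bound is the folklore tangent line trick, and dropping a square is
    the textbook induction step for Bernoulli's inequality.  Our
    contribution is to notice that, after a change of variable, they
    give the following theorem in full.

    \begin{theorem}[Wang--Guruswami]                    \label{thm:main}
        Let $a$ and $\ell$ be positive integers, and put
        \[
            \Delta \coloneqq
            \begin{cases*}
                \bigl(\frac{\ell-1}\ell\bigr)^a
                & if $a + 1 \leqslant \ell$,
                \\ \frac\ell{a+1} \bigl(\frac a{a+1}\bigr)^a
                & if $\ell \leqslant a + 1$.
            \end{cases*}
        \]
        Run SCS with $a$ agents and exact posterior probabilities.  Let
        a \emph{rival} be any decoder that sees the same data and
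        outputs at most $\ell$ messages.  Then
        \[
            \Prob(\text{SCS errs})
            \leqslant \Prob(\text{the rival errs}) + \Delta,
        \]
        where to err is to leave the sent message out of the output.
    \end{theorem}

    \smallskip\noindent
    \textbf{Organization:}
    Section~\ref{sec:model} describes the decoders.
    Section~\ref{sec:proof} contains the new proof and compares it with
    the old one.  Section~\ref{sec:reuse} records two by-products.

\section{Where the Guesses Come From}                  \label{sec:model}

    The model and the lemma in this section are those of \cite{WaG24}.
    We include a proof so that nothing needs to be quoted later.

\subsection{The code and the rival}

    Let $N = 2^n$.  The message is a random vector
    $U = U_1^N \in \{0, 1\}^N$, usually uniform.  It is multiplied by
    the $n$th Kronecker power of
    $\bigl[\begin{smallmatrix} 1&0\\1&1 \end{smallmatrix}\bigr]$ over
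    $\mathbb F_2$ and sent through a channel, whose output is $Y$.  The
    coordinates $U_{\mathcal F}$ in a fixed set $\mathcal F$ are
    \emph{frozen}, meaning that every decoder is told their values.  All
    our bounds hold conditionally on these values, so they cover the
    usual practice of fixing them in advance.

    The rival computes a set $L$ of messages from $Y$, $U_{\mathcal F}$,
    and possibly private coins that are independent of everything else.
    It need not have anything to do with SC.

\subsection{SCS: draw, check, start over}

    An agent builds a vector $u$ from left to right.  Holding the prefix
    $u_1^m$, the agent draws $u_{m+1}$ from
    \[ \Prob(U_{m+1} = \cdot \mid Y,\ U_1^m = u_1^m), \]
    which is the distribution that the SC circuit computes.  A draw that
    contradicts a frozen value ends the attempt, and a new attempt
    begins from the empty prefix.  The first completed vector is
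    reported.  The $a$ agents use independent randomness, and SCS
    outputs their $a$ reports.

    \begin{lemma}                                     \label{lem:sample}
        Given $Y$ and $U_{\mathcal F}$, an agent reports $u$ with
        probability
        $f(u) \coloneqq \Prob(U = u \mid Y, U_{\mathcal F})$.
    \end{lemma}

    \begin{IEEEproof}
        Only vectors $u$ that match the frozen values matter.  By the
        chain rule, one attempt yields such a $u$ with probability
        $q(u) \coloneqq \Prob(U = u \mid Y)$.  Let $s$ be the sum of
        $q(u)$ over these vectors.  It is the probability, given $Y$, of
        the observed frozen values, so $s > 0$ almost surely.  Summing
        over the number of failed attempts gives
        $\sum_{t \geqslant 0} (1 - s)^t q(u) = q(u)/s = f(u)$.
    \end{IEEEproof}

\section{How Far Behind Can SCS Fall?}                 \label{sec:proof}

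    One parameter merges the two formulas for $\Delta$:
    \begin{equation}
        b \coloneqq \max\{a, \ell - 1\},
        \qquad
        \Delta = \frac{\ell\, b^a}{(b + 1)^{a+1}}.          \label{eq:b}
    \end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

    Condition on $Y$, $U_{\mathcal F}$, and the rival's coins, so that
    $f$ and $L$ are fixed.  If SCS errs and the rival does not, then $U$
    lies in $L$ and all $a$ agents miss it.  By Lemma~\ref{lem:sample},
    this has probability
    \begin{equation}
        \sum_{u \in L} f(u) (1 - f(u))^a.                 \label{eq:sum}
    \end{equation}
    We claim that every $p \in [0, 1]$ satisfies
    \begin{equation}
        p (1 - p)^a \leqslant
        \Delta \Bigl( \frac ab \cdot \frac1\ell
        + \frac{b - a}b \cdot p \Bigr).                  \label{eq:line}
    \end{equation}
    With $p = f(u)$, the bracket is a weighted average of $1/\ell$ and
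    $f(u)$, and each of these sums to at most $1$ over $u \in L$.  So
    \eqref{eq:sum} is at most $\Delta$, and taking expectations proves
    the theorem.

    \begin{IEEEproof}[Proof of \eqref{eq:line}]
        Define $x$ by $(b + 1)p = 1 + bx$.  Then
        $(b + 1)(1 - p) = b(1 - x)$, so $1 - x \geqslant 0$.  For
        $c \geqslant 0$,
        \begin{equation}
            (1 + cx)(1 - x) \leqslant 1 + (c - 1)x,      \label{eq:drop}
        \end{equation}
        because the right side exceeds the left by $cx^2$.  Use this for
        $c = b, b - 1, \dotsc, b - a + 1$ to get
        \begin{align}
            \frac\ell\Delta\, p (1 - p)^a
            & = (1 + bx)(1 - x)^a                                 \notag
            \\& \leqslant (1 + (b - 1)x)(1 - x)^{a-1}             \notag
            \\& \leqslant \dotsb \leqslant 1 + (b - a)x \label{eq:chain}
            \\& = \frac ab + \frac{b - a}b\, (b + 1)p.            \notag
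        \end{align}
        Finally, $(b - a)(b + 1) = (b - a)\ell$, since $b = a$ or
        $b + 1 = \ell$.
    \end{IEEEproof}

\subsection{Where does $\ell/(ae)$ come from?}

    Taking $\ell = 1$ in \eqref{eq:line}, and then using
    $1 - t < e^{-t}$ for $t > 0$, we find that every $p \in [0, 1]$
    satisfies
    \[
        p (1 - p)^a
        \leqslant \frac1a \Bigl(1 - \frac1{a + 1}\Bigr)^{a+1}
        < \frac1{ae}.
    \]
    For general $\ell$, \eqref{eq:b} says that $\Delta/\ell$ is the left
    side at $p = 1/(b + 1)$.  Hence $\Delta < \ell/(ae)$.

\subsection{Is anything wasted?}

    The last step of \eqref{eq:chain} drops $(b - a + 1)x^2$, which is
    positive unless $x = 0$.  Also, the weight $a/b$ in \eqref{eq:line}
    is positive.  So \eqref{eq:sum} can reach $\Delta$ only if
    $|L| = \ell$ and $f(u) = 1/(b + 1)$ for every $u \in L$.  By
    \eqref{eq:b}, it then does.  These masses, $1/\ell$ in one regime
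    and $1/(a + 1)$ in the other, are the ones used in the tightness
    examples of \cite[Section III-B]{WaG24}.

\subsection{What became simpler?}

    The reduction to \eqref{eq:sum} follows \cite{WaG24}, except that we
    use the rival's own list and so do not sort the messages or identify
    an optimal decoder.  The real difference lies in bounding the sum.

    The obstacle is that $p(1 - p)^a$ is not concave on $[0, 1]$ when
    $a \geqslant 2$.  This is why \cite{WaG24} builds an auxiliary
    function before applying Jensen's inequality.  Building it requires
    the location of the peak, and the natural way to verify its
    monotonicity and concavity is to examine the signs of two
    derivatives.

    The right side of \eqref{eq:line} is the tangent at $p = 1/(b + 1)$;
    see Fig.~\ref{fig:line}.  But \eqref{eq:chain} produces this line,
    and shows that it lies above the curve, without any information
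    about the shape of the curve.  The maximization, the auxiliary
    function, its three properties, and Jensen's inequality are all
    replaced by \eqref{eq:drop}.  The two regimes differ only in the
    value of $b$.  For $b = a$, the chain is a classical form of
    Bernoulli's inequality, $(1 + ax)(1 - x)^a \leqslant 1$.  For
    $b > a$, it is the same chain stopped before the linear term
    vanishes.

\begin{figure}
    \centering
    \begin{tikzpicture}
        \draw [->] (0, 0) -- (7.3, 0) node [right] {$p$};
        \draw [->] (0, 0) -- (0, 2.6);
        \draw [thick] plot [domain=0:7, samples=100]
            (\x, {2*\x*(1 - \x/7)*(1 - \x/7)*(1 - \x/7)});
        \node at (5.6, 0.6) {$p(1 - p)^3$};
        \draw [dashed] (0, 1.4766) -- (7, 1.4766)
            node [above left] {$\ell \leqslant 4$, $b = 3$};
        \draw [dashed] (0, 0.5024) -- (2.45, 2.378)
            node [right] {$\ell = 8$, $b = 7$};
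        \fill (1.75, 1.4766) circle (1.3pt);
        \fill (0.875, 1.1724) circle (1.3pt);
        \draw (0.875, 0.05) -- (0.875, -0.05) node [below] {$\frac18$};
        \draw (1.75, 0.05) -- (1.75, -0.05) node [below] {$\frac14$};
        \draw (7, 0.05) -- (7, -0.05) node [below] {$1$};
    \end{tikzpicture}
    \caption{
        The two sides of \eqref{eq:line} for $a = 3$, with one dashed
        line from each regime.  The proof does not rely on this picture.
    }                                                   \label{fig:line}
\end{figure}

\section{Reuse the Line}                               \label{sec:reuse}

    The same computation gives two more statements.  Neither is needed
    for Theorem~\ref{thm:main}.

\subsection{Rivals with elastic lists}

    A rival may prefer to output a long list when the channel is noisy
    and a short one otherwise.

    \begin{proposition}
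        Theorem~\ref{thm:main} still holds if the rival is only required
        to satisfy $\mathbb E|L| \leqslant \ell$.
    \end{proposition}

    \begin{IEEEproof}
        By \eqref{eq:line}, the sum \eqref{eq:sum} is at most
        $\Delta \bigl( \frac ab \cdot \frac{|L|}\ell
        + \frac{b - a}b \bigr)$, whose expectation is at most $\Delta$.
    \end{IEEEproof}

\subsection{Missing mass without multipliers}

    Berend and Kontorovich derive the next inequality from their
    analysis of local maxima \cite[proof of Theorem~1(i)]{BeK12}.  Note
    that it includes the case $a = \ell$.

    \begin{proposition}[Berend--Kontorovich]
        Let $\ell \geqslant 2$ and $1 \leqslant a \leqslant \ell$ be
        integers, and let $p_1, \dotsc, p_\ell \geqslant 0$ sum to $1$.
        Then $\sum_k p_k (1 - p_k)^a \leqslant (1 - 1/\ell)^a$.
    \end{proposition}

    \begin{IEEEproof}
        This time take $b \coloneqq \ell - 1$, and write
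        $\ell p_k = 1 + bx_k$.  Then $x_k \leqslant 1$ and
        $\sum_k x_k = 0$.  Since $b - a + 1 \geqslant 0$, we may still
        apply \eqref{eq:drop} $a$ times, which gives
        \[
            p_k (1 - p_k)^a
            \leqslant \frac{b^a}{\ell^{a+1}} (1 + (b - a)x_k).
        \]
        The right sides add up to $(b/\ell)^a$.
    \end{IEEEproof}

\section{Conclusion}

    The Wang--Guruswami bound follows, with its exact constant, from
    dropping one square per agent.  The SC structure enters only through
    Lemma~\ref{lem:sample}, so the proof applies to any code and any
    decoder that draws $a$ independent samples from the exact posterior.
    Like the original theorem, it concerns error probability alone and
    does not bound the number of restarts.

\end{document}
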